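# A Short Convergence Proof for Averaged OBSCURE, and a Counterexample for Its Last Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

OBSCURE, due to Orabona, Jie and Caputo, is a two-stage solver for multiclass $p$-norm Multi Kernel Learning. Its convergence theorem gives the better of two rates, one of which remains useful when the regularization is weak. The original proof passes through proximally regularized losses, a general regret theorem and a comparison with the best step sizes in hindsight.

We give an elementary proof that needs none of these, and we correct the statement. For $1<p\le2$ and features of norm at most one, we show that 1) the claimed bound holds for the averaged iterate and for a uniformly drawn iterate, with the logarithm removed from one of the two rates; 2) for the last iterate, for which the theorem is printed, the bound is false for some values of the parameters; 3) the strongly convex rate does hold for the last iterate, with an extra factor of 3.

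## 1. Introduction

Stochastic sub-gradient solvers such as Pegasos [5] have guarantees that deteriorate as the regularization weight $\lambda$ tends to zero. OBSCURE [1, 2] addresses this problem for Multi Kernel Learning (MKL). An online stage computes a bound $R$ on the norm of the solution, and a batch stage uses $R$ to tune its steps. Theorem 1 of [1] states that, with probability at least $1-\delta$, the optimization error after $T$ batch steps is less than

$$
\frac{c\sqrt{q(1+\log T)}}{\delta}\,
\min\left\{\frac{c\sqrt{q(1+\log T)}}{\lambda T},\ \frac{4R}{\sqrt T}\right\}. \tag{1}
$$

Here $1/p+1/q=1$, $F$ is the number of kernels, and $c=\sqrt2F^{1/q}+\lambda R$. The theorem also bounds $R$ on separable data.

The statement needs one correction. It is printed for the last iterate $w_T$. Its proof, however, divides a regret bound by $T$ and applies Markov's inequality as in [5], which controls an iterate drawn uniformly from $w_1,\dots,w_T$. **Read literally for $w_T$, the theorem is false**, as we show with a training set of two points.

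Our main contribution is a short proof of the theorem for the drawn iterate and for the average. The updates and the assumptions are those of [1], and the bound is never larger than (1).

### 1.1. Earlier analyses

The step-size rule of OBSCURE descends from Bartlett, Hazan and Rakhlin [3], through Do, Le and Foo [4]. The proof in [1] has five steps:

1. Identify the updates with gradients of a constrained Fenchel conjugate.
2. Add a proximal term to every loss.
3. Apply a regret theorem for strongly convex losses.
4. Apply the balancing lemma of [3], to compare the proximal weights with every other choice.
5. Optimize over that choice.

The closest simplification we know is by Orseau and Hutter [6, Section 3.2]. Using their general theory of isotuning, they recover the adaptivity of [3] for Euclidean gradient descent by tuning the learning rate alone. The idea of dropping the auxiliary regularizer is theirs. We carry it out for the group norm and for the exact updates of OBSCURE, without any general result on regret or on self-tuned sequences. One inequality bounds the regret by $4R^2s_T$, where $s_T$ is a number that the algorithm already stores. Each of the two rates is then a one-line estimate of $s_T$.

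The remaining ingredients also have precedents. Bounding regret by the quantity that sets the learning rate, and telescoping its square, is the method used for AdaHedge [7]. Our potential is the usual one for mirror descent [8]. The smoothness of squared norms is standard [9, 10], and we include its proof. For the online stage we shorten the Perceptron argument [11] used in [1]. Our upper bound for the last iterate uses the technique of Shamir and Zhang [12]. In our counterexample, many small gradients are followed by a large one, a mechanism that Preobrazhenskaia et al. [13] use for AdaGrad-Norm.

Section 2 sets up the problem, Section 3 gives the algorithm and the theorem, and Section 4 treats the last iterate. All proofs are in the Appendix.

## 2. The $p$-norm MKL Problem

### 2.1. Definitions

**Features.** The training set is $\{(x_i,y_i)\}_{i=1}^N$, with labels in $\{1,\dots,M\}$ and $M\ge2$. Kernel $j\in\{1,\dots,F\}$ has a feature map $\psi^j$ into a real Hilbert space. As in equation (4) of [1], the joint feature $\phi^j(x,y)$ has $M$ blocks, with $\psi^j(x)$ in block $y$ and zeros elsewhere. We write $\phi=(\phi^1,\dots,\phi^F)$ and assume throughout that $\|\phi^j(x_i,y_i)\|_2\le1$ for all $i,j$.

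**Group norms.** Fix $1<p\le2$ and let $1/p+1/q=1$. For vectors with $F$ components, set

$$
\|w\|=\Big(\sum_j\|w^j\|_2^p\Big)^{1/p},\qquad
\|v\|_*=\Big(\sum_j\|v^j\|_2^q\Big)^{1/q}.
$$

Hölder's inequality gives $|w\cdot v|\le\|w\|\,\|v\|_*$.

**Link function.** Let $J(0)=0$, and otherwise $J(v)^j=(\|v^j\|_2/\|v\|_*)^{q-2}v^j$. Direct substitution, with $p(q-1)=q$, gives

$$
\|J(v)\|=\|v\|_*,\qquad J(v)\cdot v=\|v\|_*^2. \tag{2}
$$

**Loss function.** The multiclass hinge loss of example $i$ is

$$
\ell_i(w)=\max_{y\ne y_i}\max\big\{0,\ 1-w\cdot(\phi(x_i,y_i)-\phi(x_i,y))\big\}.
$$

If $\ell_i(w)>0$, let $\zeta_i(w)=\phi(x_i,y_i)-\phi(x_i,\hat y)$ for a maximizing label $\hat y$. In this case $\ell_i(w)=1-w\cdot\zeta_i(w)$, and $\ell_i(u)\ge1-u\cdot\zeta_i(w)$ for every $u$. If $\ell_i(w)=0$, let $\zeta_i(w)=0$. In both cases,

$$
\ell_i(w)-\ell_i(u)\le-(w-u)\cdot\zeta_i(w),\qquad
\|\zeta_i(w)\|_*\le G:=\sqrt2F^{1/q}. \tag{3}
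$$

The norm bound holds because each component of $\zeta_i(w)$ has at most two nonzero blocks, each of norm at most one.

### 2.2. The objective

For $\lambda>0$, let $w^*$ minimize

$$
f(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N\ell_i(w).
$$

## 3. OBSCURE and Its Convergence

We write the two stages in the variable $v=\theta/q$, where $\theta$ is the dual vector of [1]. Examples are drawn independently and uniformly.

**Algorithm 1: online stage, with parameter $\eta>0$.**

1. Start from $v=0$.
2. For any number of rounds, draw $i$ and set $v\leftarrow v+(\eta/q)\,\zeta_i(J(v))$.
3. Return $v_1=v$, $w_1=J(v_1)$ and $R=\sqrt{2f(w_1)/\lambda}$.

**Algorithm 2: batch stage.** Set $s_0=0$. For $t=1,2,\dots$:

1. Draw $i_t$. Set $z_t=\zeta_{i_t}(w_t)$ and $L_t=\lambda\|v_t\|_*+\|z_t\|_*$.
2. Set $d_t=\lambda t+s_{t-1}$ and $\xi_t=\frac12\big(\sqrt{d_t^2+qL_t^2/R^2}-d_t\big)$.
3. Set $s_t=s_{t-1}+\xi_t$ and $a_t=\lambda t+s_t$.
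4. Set $v'_t=v_t-(\lambda v_t-z_t)/a_t$.
5. Set $v_{t+1}=v'_t/\max\{1,\|v'_t\|_*/R\}$ and $w_{t+1}=J(v_{t+1})$.

Since $f$ is positive, $R>0$. Since $f(w^*)\le f(w_1)=\lambda R^2/2$, both $w^*$ and $w_1$ have norm at most $R$. Line 5 keeps $\|w_t\|=\|v_t\|_*\le R$, so $L_t\le c=G+\lambda R$.

The convergence proof uses the step-size rule through $\xi_t\ge0$ and the following identities, in which $a_0=0$:

$$
a_t=a_{t-1}+\lambda+\xi_t,\qquad a_t\xi_t=\frac{qL_t^2}{4R^2}. \tag{4}
$$

The second is a difference of squares, because $a_t=d_t+\xi_t$.

**Theorem 1.** *In the setting of Section 2, let $T\ge1$ and $\delta\in(0,1)$, and fix any output of Algorithm 1. Let $\hat w$ be either the average of $w_1,\dots,w_T$, or one of them chosen uniformly and independently of the run. Then*

$$
\mathbb E f(\hat w)-f(w^*)\le\varepsilon_T:=
\min\left\{\frac{qc^2(1+\log T)}{\lambda T},\ cR\sqrt{\frac{8q}{T}}\right\}.
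$$

*With probability at least $1-\delta$, the error $f(\hat w)-f(w^*)$ is less than $\varepsilon_T/\delta$, and hence less than (1).*

*If moreover $u$ separates the data, meaning that $\ell_i(u)=0$ for all $i$, and Algorithm 1 is run until convergence, then $R<2(1+\eta F^{2/q})\|u\|$.*

The first rate is exactly that of (1). In the second, $\sqrt8$ replaces $4\sqrt{1+\log T}$. The theorem rests on one statement for each stage.

### 3.1. The batch stage

Define the sampled objective and the potential by

$$
g_t(w)=\frac\lambda2\|w\|^2+\ell_{i_t}(w),\qquad
D(u,v)=\frac12\|u\|^2-u\cdot v+\frac12\|v\|_*^2.
$$

By Hölder's inequality, $0\le D(u,v)\le2R^2$ whenever $\|u\|\le R$ and $\|v\|_*\le R$.

**Lemma 1.** *For every sequence of samples, every $t\ge1$ and every $u$ with $\|u\|\le R$,*

$$
g_t(w_t)-g_t(u)\le a_{t-1}D(u,v_t)-a_tD(u,v_{t+1})+4R^2\xi_t.
$$

Apart from terms that telescope, a round thus costs at most $4R^2$ times the increase in $s_t$.

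### 3.2. The online stage

Call a round of Algorithm 1 an *update* if the drawn example has positive loss. The following is Theorem 2 of [1], which we also prove.

**Theorem 2.** *In the setting of Section 2, suppose that $\ell_i(u)=0$ for all $i$. Then Algorithm 1 makes fewer than $2q(1/\eta+F^{2/q})\|u\|^2$ updates. If left running, it almost surely reaches zero training loss, and at that point $R<2(1+\eta F^{2/q})\|u\|$.*

## 4. The Last Iterate

While the sampled losses are zero, $s_t$ barely grows. The next positive loss can then trigger a step of length comparable to $R$, even at a late round.

**Proposition 1.** *Fix $1<p\le2$. There is a separable training set as in Section 2, with $F=1$ and $M=N=2$, that has the following property. For every $T\ge3$ there are $\eta,\lambda>0$ such that, when Algorithm 1 is run until convergence, $\lambda R\le1$ and*

$$
f(w_T)-f(w^*)>\frac{R}{5\sqrt q}
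$$

*for every sequence of samples in Algorithm 2.*

In this example $c\le3$, so (1) is at most $12R\sqrt{q(1+\log T)/T}/\delta$. For any fixed $\delta$ and large enough $T$, the last iterate therefore violates (1) with probability one. Increasing the constants in (1) does not help, and neither does replacing $w_T$ by $w_{T+1}$. The parameters $\eta$ and $\lambda$ depend on $T$, which the theorem of [1] permits.

The failure concerns the second rate. The first survives up to a constant.

**Proposition 2.** *In the setting of Section 2, for any output of Algorithm 1 and any $T\ge1$,*

$$
\mathbb E f(w_T)-f(w^*)\le\frac{3qc^2(1+\log T)}{\lambda T}.
$$

## 5. Conclusions and Discussion

For the averaged or uniformly drawn iterate, the two rates of OBSCURE come from the two summands of $a_t=\lambda t+s_t$. Keeping $\lambda t$ gives the strongly convex rate, and keeping $s_t$ gives the rate $1/\sqrt T$. No comparison with other step sizes is needed.

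For the last iterate, the second rate fails in general. We have not determined whether the factor 3 in Proposition 2 can be reduced to 1.

## A. Appendix

Sections A.1–A.4 contain the whole proof of Theorem 1. Sections A.5 and A.6 concern only the last iterate.

### A.1. A preliminary inequality

**Lemma 2.** *For all $v$ and $z$, we have $\|v+z\|_*^2\le\|v\|_*^2+2J(v)\cdot z+q\|z\|_*^2$.*

*Proof.* If $v$ is a multiple of $z$, expand the square and use (2). Otherwise $S(r)=\sum_j\|v^j+rz^j\|_2^q$ is positive for all real $r$, and it is $C^2$ because $q\ge2$. Differentiating twice and applying the Cauchy–Schwarz and Hölder inequalities gives

$$
S''\le q(q-1)\sum_j\|v^j+rz^j\|_2^{q-2}\|z^j\|_2^2\le q(q-1)S^{1-2/q}\|z\|_*^2.
$$

Since $2/q\le1$, we obtain $(S^{2/q})''\le\frac2qS^{2/q-1}S''\le2q\|z\|_*^2$. Also $(S^{2/q})'(0)=2J(v)\cdot z$. Taylor's formula on $[0,1]$ gives the claim. ∎

### A.2. Proof of Theorem 1

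Sum Lemma 1 with $u=w^*$. As $a_0=0$ and $D\ge0$,

$$
\sum_{t=1}^T\big(g_t(w_t)-g_t(w^*)\big)\le4R^2s_T. \tag{5}
$$

By (4), $a_t\xi_t\le K:=qc^2/(4R^2)$. The inequalities $a_t\ge\lambda t$ and $a_t\ge s_t$ give, respectively,

$$
s_T=\sum_{t=1}^T\xi_t\le\sum_{t=1}^T\frac K{\lambda t}\le\frac{K(1+\log T)}\lambda,
$$

$$
s_T^2=\sum_{t=1}^T(s_t+s_{t-1})\xi_t\le\sum_{t=1}^T2a_t\xi_t\le2KT.
$$

Hence $4R^2s_T\le T\varepsilon_T$ on every run. The index $i_t$ is independent of $w_t$, so taking expectations in (5) yields

$$
\frac1T\sum_{t=1}^T\mathbb E f(w_t)-f(w^*)\le\varepsilon_T. \tag{6}
$$

This is the expectation bound for the drawn iterate, and convexity of $f$ gives it for the average. Markov's inequality, applied to $f(\hat w)-f(w^*)\ge0$, gives the probability bound. The bound on $R$ is proved in A.4. ∎

### A.3. Proof of Lemma 1

Write $D_t=D(u,v_t)$ and $m=\lambda v_t-z_t$, so that $\|m\|_*\le L_t$.

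If $\|e\|_*=1$, the function $r\mapsto D(u,re)$ has derivative $r-u\cdot e\ge0$ for $r\ge R$. The rescaling in line 5 therefore cannot increase $D(u,\cdot)$. By Lemma 2 and (4),

$$
a_tD_{t+1}\le a_tD(u,v_t-m/a_t)\le a_tD_t-(w_t-u)\cdot m+2R^2\xi_t.
$$

By (2), $(w_t-u)\cdot v_t=D_t+\frac12\|w_t\|^2-\frac12\|u\|^2$. Together with (3), this gives

$$
(w_t-u)\cdot m\ge\lambda D_t+g_t(w_t)-g_t(u).
$$

Combining the two displays,

$$
g_t(w_t)-g_t(u)\le(a_t-\lambda)D_t-a_tD_{t+1}+2R^2\xi_t.
$$

Finally, $(a_t-\lambda)D_t=a_{t-1}D_t+\xi_tD_t\le a_{t-1}D_t+2R^2\xi_t$. ∎

### A.4. Proof of Theorem 2

Let $\kappa=\eta/q$ and $B=2+\eta G^2=2(1+\eta F^{2/q})$. An update adds $\kappa z$ to $v$, where $J(v)\cdot z<1\le u\cdot z$. It raises $u\cdot v$ by at least $\kappa$. By Lemma 2, it raises $\|v\|_*^2$ by less than $2\kappa+q\kappa^2G^2=\kappa B$. After $U\ge1$ updates, therefore,

$$
\|v\|_*^2<B\kappa U\le B\,u\cdot v\le B\|u\|\,\|v\|_*.
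$$

Thus $\|v\|_*<B\|u\|$, and then $U<B\|u\|^2/\kappa$, which is the stated number of updates.

While some loss is positive, each round is an update with probability at least $1/N$. So all losses eventually vanish, almost surely. This takes at least one update, since $\ell_i(0)=1$. At that point $R=\|J(v)\|=\|v\|_*<B\|u\|$. ∎

### A.5. Proof of Proposition 1

**Data.** Take unit vectors $x_1,x_2\in\mathbb R^2$ with $x_1\cdot x_2=1/2$, labels $y_1=1$ and $y_2=2$, and $\psi^1(x)=x$. As $F=1$, both norms are Euclidean and $J$ is the identity. The losses are $\ell_i(w)=\max\{0,1-w\cdot b_i\}$, where

$$
b_1=(x_1,-x_1),\qquad b_2=(-x_2,x_2),\qquad \|b_i\|^2=2,\qquad b_1\cdot b_2=-1.
$$

We call $w\cdot b_1$ and $w\cdot b_2$ the margins of $w$.

**Choice of $\eta$.** Starting from $\alpha_0=0$ and $\rho_1=1$, define $\alpha_t>0$ and $\rho_{t+1}$ by

$$
\alpha_t(\alpha_t-\alpha_{t-1}-1)=\frac{q\rho_t^2}4,\qquad
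\rho_{t+1}=\Big(1-\frac1{\alpha_t}\Big)\rho_t.
$$

By induction $\alpha_t>1$ for $t\ge1$, and $\rho_t$ is positive and strictly decreasing. Set $\kappa=1/\rho_{T-2}\ge1$ and $\eta=q\kappa$.

**Online stage.** The first update gives some $\kappa b_i$, with margins $2\kappa$ and $-\kappa$. The second must use the other example, and gives $w_1=\kappa(b_1+b_2)$. Both margins now equal $\kappa\ge1$, so the stage has converged, with $R=\|w_1\|=\sqrt2\kappa$. Neither $w_1$ nor $R$ depends on $\lambda$.

**Rounds $1,\dots,T-2$.** We claim that $w_t=\rho_tw_1$ and $a_{t-1}=\lambda\alpha_{t-1}$ for $t\le T-1$. This holds for $t=1$. If it holds for some $t\le T-2$, both margins equal $\kappa\rho_t\ge1$. Hence $z_t=0$ and $L_t=\lambda\rho_tR$, and (4) becomes

$$
a_t(a_t-\lambda\alpha_{t-1}-\lambda)=q\lambda^2\rho_t^2/4.
$$

So $a_t=\lambda\alpha_t$. The step shrinks $w_t$ to $\rho_{t+1}w_1$ and no rescaling occurs, which proves the claim.

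**Round $T-1$.** Both margins equal $\kappa\rho_{T-1}<1$, so $z_{T-1}=b_i$ for the drawn index $i$. Let $k$ be the other index. As $\lambda\to0$, we have $d_{T-1}\to0$ and $L_{T-1}\to\sqrt2$. Therefore $1/a_{T-1}\to\beta R$, where $\beta=\sqrt{2/q}\le1$, and

$$
v'_{T-1}\to h:=w_{T-1}+\beta R\,b_i,\qquad \|h\|<3R,\qquad h\cdot b_k<1-\beta R.
$$

Rescaling is continuous, so $w_T\to\gamma h$ for some $\gamma\in(1/3,1]$. Moreover,

$$
\ell_k(\gamma h)\ge1-\gamma+\gamma\beta R>\beta R/3.
$$

We also have $f(w_T)\ge\ell_k(w_T)/2$ and $f(w^*)\le\lambda R^2/2\to0$. For each of the two values of $i$, it follows that

$$
\liminf_{\lambda\to0}\big(f(w_T)-f(w^*)\big)\ge\frac{\beta R}6>\frac R{5\sqrt q}.
$$

Any sufficiently small $\lambda\le1/R$ proves the proposition. ∎

### A.6. Proof of Proposition 2

Let $e_t=\mathbb E f(w_t)-f(w^*)$, let $A_k$ be the mean of $e_k,\dots,e_T$, and put $C=qc^2/\lambda$. By (4), $4R^2\xi_t\le C/k$ for $t\ge k$.

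Lemma 1 holds on every run for all $u$ with $\|u\|\le R$, so we may take $u=w_k$ and average over $t=k,\dots,T$. By (2), $D(w_k,v_k)=0$. For $t\ge k$, the index $i_t$ is independent of $(w_k,w_t)$. Taking expectations gives $A_k-e_k\le C/k$.

For $k<T$, the definition of the means gives $(T-k)(A_{k+1}-A_k)=A_k-e_k$. Summing, and bounding $A_1$ by (6),

$$
e_T=A_T\le A_1+\sum_{k=1}^{T-1}\frac C{k(T-k)}
=A_1+\frac{2C}T\sum_{k=1}^{T-1}\frac1k
\le\frac{3C(1+\log T)}T.\qquad ∎
$$
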